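\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\NN}{\mathcal N}

\title{\bf Single-spike avalanches in a fully connected plastic network: from directed percolation to the stochastic Airy spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cowan, Neuman and van Drongelen predicted that a bistable excitatory network, carried around its hysteresis loop by an anti-Hebbian input synapse, shows directed percolation at its saddle-node points. We determine how far this holds for the avalanche caused by one extra spike, with the synaptic history held fixed. We treat a fully connected network of $N$ neurons whose input weight changes in steps of $1/N$, at rates independent of $N$, and crosses the saddle-node with nonzero drift. Conditionally on the unperturbed run, a spike timed at the saddle-node obeys the size law of mean-field directed percolation for $1\ll s\ll N^{2/3}$. We prove a lower bound which shows that this range cannot be extended. Under a steady weak drive the size exponent is not the percolation value $3/2$ on any scale $1\ll s\ll N$. It is $5/2$ below $N^{2/3}$ and $1$ above. We also find the crossover exactly. It remains random as $N\to\infty$, with density $\rho^{-1}\sum_{k\ge0}e^{-(\Lambda_k-\Lambda_0)\rho}$ in the scaled size $\rho$. Here the $\Lambda_k$ are the eigenvalues of the stochastic Airy operator of random matrix theory, with Dyson index proportional to the rate of plasticity.
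\end{abstract}

\section{Introduction}

The sand-pile of Bak, Tang and Wiesenfeld (1988) responds to a slow drive with {\it avalanches} of all sizes. Cowan, Neuman and van Drongelen (2012) proposed a neural counterpart: a bistable excitatory population whose input synapse strengthens at low activity and weakens at high activity. The synapse carries each stable state to the saddle-node at which it disappears, and the network then switches to the other state. From a renormalization group argument they predicted that fluctuations near these points are those of {\it directed percolation} (DP), and they argued that the mean-field exponents are the relevant ones. In mean-field DP an avalanche has size $j$ with probability of order $j^{-3/2}$. In a fully connected population of $N$ units tuned to a DP point, the cutoff is of order $N$ (Dolgoarshinnykh and Lalley 2006).

Something is known about avalanches near a saddle-node of an infinite system. Goltsev et al.\ (2010) found the exponent $3/2$ at such a point in a neural network. Summing over a quasi-static approach to an instability changes $3/2$ into $5/2$ (Hemmer and Hansen 1992, Sornette 1994, Zapperi et al.\ 1999), and the scale $N^{2/3}$ is familiar from fibre bundles (Daniels and Skyrme 1985). Di Santo et al.\ (2016) distinguished self-organized bistability from self-organized criticality. For finite networks, Kojima et al.\ (2026) studied cutoff functions at a fixed critical point. In the plastic network the difficulty is that a large avalanche lasts as long as the passage through the saddle-node, and as long as the fluctuations of the background activity. None of the three can be treated as frozen.

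In this paper we solve that problem, starting from the master equation. The exponents $3/2$ and $5/2$ are to be expected from the work just cited. To our knowledge the crossover law, its identification with a random matrix spectrum, the $1/j$ regime, and the sharp range of the DP law in this network are new.

\subsection{The network and its synapse}

Let $n$ of the $N$ neurons be active, and let the input synapse consist of $m\ge0$ quanta of weight $1/N$. Put $x=n/N$ and $y=m/N$. An active neuron becomes quiescent at rate $\alpha>0$. A quiescent neuron spikes and becomes active at rate $f(wx+y)$, where $w>0$, $f\in C^3$, $f>0$ and $f'>0$. The synapse makes the transitions $m\to m\pm1$ at rates $g^\pm(x,y)$, with depression suppressed at $m=0$. The functions $g^\pm$ are locally Lipschitz, grow at most linearly, and do not depend on $N$. The anti-Hebbian rule of Cowan et al.\ is
\begin{equation}\label{rule}
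g^+=g(\rho_0+\rho_Sy),\qquad g^-=gx .
\end{equation}
The drifts of $x$ and $y$ are $F$ and $G/N$, where
\[
F=(1-x)f(wx+y)-\alpha x,\qquad G=g^+-g^- .
\]
We write
\[
b=(1-x)wf'(wx+y),\qquad d=\alpha+f(wx+y),\qquad \lambda=b-d=F_x .
\]

We study one {\it passage}, that is, either half of the hysteresis loop. We assume the following throughout.
\begin{enumerate}
\item[(H1)] $F$ has a continuous branch of zeros $x_*(y)$, for $y$ between two distinct positive values $y_0$ and $y_c$. On it $F_x<0$, except at the end $(x_c,y_c)$, where $F_x=0\ne F_{xx}$.
\item[(H2)] On the whole branch, its end included, $G$ has the sign $\varsigma$ of $y_c-y_0$.
\item[(H3)] At the first zero $x_e$ of $F(\cdot,y_c)$ beyond $x_c$ in the direction $\varsigma$, we have $F_x<0$.
\end{enumerate}
The initial state tends to $(x_*(y_0),y_0)$ as $N\to\infty$. Fix $x_1$ strictly between $x_c$ and $x_e$. The {\it switching time} $\tau$ is the first time at which $x$ passes $x_1$.

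With all functions evaluated at $(x_c,y_c)$, put $a=|F_{xx}|/2$, $v=|G|$, $d_c=d=b$, and
\begin{equation}\label{scales}
T=\Big(\frac{N}{aF_yv}\Big)^{1/3},\qquad s_*=(d_cT)^2,\qquad \beta=\frac{2F_yv}{\alpha x_ca}.
\end{equation}
Thus $T\asymp N^{1/3}$ and $s_*\asymp N^{2/3}$.

\subsection{Avalanches}

The activity of this network does not fall silent, so we identify an avalanche by its cause. At time $t$ make a copy of the network and force one quiescent neuron of the copy to spike. Drive both networks with the same Poisson clocks and the same input $y(\cdot)$, namely that of the original. This is the single-spike perturbation of London et al.\ (2010). The difference between the two networks has an absorbing state, which makes it the natural place to look for DP (Grassberger 1995).

Precisely, call a neuron {\it discordant} if it is active only in the copy, and let $D$ be the number of these. Then $D$ starts at $1$ and increases by one at rate
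\begin{equation}\label{birth}
B(D)=(N-n-D)\big[f(wx+y+wD/N)-f(wx+y)\big]=bD+O(D^2/N).
\end{equation}
A neuron ceases to be discordant when it recovers in the copy, at rate $\alpha$, or when it spikes in the original, at rate $f(wx+y)$. The {\it size} $S_t$ is the number of spikes of the copy that are absent from the original, including the forced one.

We call the unperturbed path $\mathcal R=(n(\cdot),m(\cdot))$ the {\it run}, and we define its {\it avalanche histogram} by
\begin{equation}\label{nu}
\nu_N(j)=\int_0^\tau b(t)\,\PP(S_t=j\mid\mathcal R)\,dt .
\end{equation}
An additional input $\eta w/N$ produces extra spikes at rate $\eta b(t)+o(\eta)$. So $\nu_N(j)$ is the mean number of avalanches of size $j$ per unit of a steady, infinitely weak drive.

\subsection{The stochastic Airy operator}

Let $W$ be a standard Brownian motion, and let
\[
\mathcal H_\beta=-\frac{d^2}{d\omega^2}+\omega+\frac2{\sqrt\beta}W'(\omega)
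\]
act on $(0,\infty)$ with a Dirichlet condition at $0$. We use the following facts.
\begin{enumerate}
\item[(A1)] Almost surely its quadratic form is closed and bounded below on the completion of $C_c^\infty(0,\infty)$ in the norm given by $\int\chi'^2+(1+\omega)\chi^2$. It has compact resolvent, simple eigenvalues $\Lambda_0<\Lambda_1<\cdots$, and $C^1$ eigenfunctions. The points $-\Lambda_k$ are the scaling limit of the largest eigenvalues of the Gaussian $\beta$-ensemble (Ram\'irez, Rider and Vir\'ag 2011; Bloemendal and Vir\'ag 2013).
\item[(A2)] Almost surely $\Lambda_k\sim(3\pi k/2)^{2/3}$ (Vir\'ag 2014, Theorem 6.1).
\item[(A3)] The spectral weights, which are the squared derivatives at $0$ of the normalized eigenfunctions, are independent of the sequence $(\Lambda_k)$ (Painchaud and Paquette 2025, Proposition D.1 and Corollary D.2).
\end{enumerate}
Put
\[
Z_\beta(\rho)=\sum_{k\ge0}e^{-(\Lambda_k-\Lambda_0)\rho}.
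\]
Up to the factor $e^{\Lambda_0\rho}$ this is the heat trace studied by Gorin and Shkolnikov (2018). By (A2), $Z_\beta(\rho)\sim\rho^{-3/2}/(2\sqrt\pi)$ as $\rho\to0$, and $Z_\beta(\rho)\to1$ as $\rho\to\infty$.

\subsection{Results}

Below, $s=s_N$ is a deterministic sequence, and $s\ll s'$ means $s/s'\to0$.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H3)}. Fix $0<\rho_1<\rho_2<\infty$, and let $V_N=\sum_{\rho_1s<j\le\rho_2s}\nu_N(j)$.
\begin{enumerate}
\item[(i)] If $1\ll s\ll N^{2/3}$, then in probability
\[
(s/s_*)^{3/2}\,V_N\to\frac1{2\sqrt\pi}\int_{\rho_1}^{\rho_2}\rho^{-5/2}\,d\rho .
\]
\item[(ii)] If $s=s_*$, then in distribution, jointly for any finite set of pairs $(\rho_1,\rho_2)$,
\[
V_N\to\int_{\rho_1}^{\rho_2}Z_\beta(\rho)\,\frac{d\rho}\rho .
\]
\item[(iii)] If $N^{2/3}\ll s\ll N$, then $V_N\to\log(\rho_2/\rho_1)$ in probability.
\end{enumerate}
\end{theorem}

The three cases are summarized by the formula $\nu_N(j)\approx j^{-1}Z_\beta(j/s_*)$, which has no free amplitude. The DP law is recovered if the stimulus is timed at the saddle-node, but only over a limited range.

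\begin{theorem}\label{timed}
Assume {\rm(H1)--(H3)}. Fix $\omega>0$ and let $t=\tau-\omega T$.
\begin{enumerate}
\item[(i)] If $1\ll s\ll N^{2/3}$, then $\sqrt{\pi s}\;\PP(S_t>s\mid\mathcal R)\to1$ in probability.
\item[(ii)] If $N^{2/3}\le s\ll N$, then $N^{1/3}\,\PP(S_t>s\mid\mathcal R)$ is bounded away from $0$ and $\infty$ in probability.
\end{enumerate}
\end{theorem}

For $N^{2/3}\ll s\ll N$ the tail therefore exceeds the DP value $(\pi s)^{-1/2}$ by a diverging factor. No choice of $f$ and $g^\pm$ satisfying our assumptions extends the range in (i).

As an example, take $\alpha=1$, $w=9$, $f(I)=1/(1+e^{4-I})$, and the rule \eqref{rule} with $\rho_0=1/4$ and $\rho_S=0$. The zeros of $F$ lie on the curve $y=4+\log\frac{x}{1-2x}-9x$, which has saddle-nodes at $x=1/6$ and $x=1/3$. Both passages satisfy (H1)--(H3). Equation \eqref{scales} gives $\beta=2g/27$ for the rising passage and $\beta=g/27$ for the falling one. At $g=27$ their histograms encode the edge gaps of the Gaussian unitary and orthogonal ensembles respectively.

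\section{From the master equation to a ground state}

\subsection{Solving the Riccati equation}

On the time scale $T$, the activity near the saddle-node is described by
\begin{equation}\label{sde}
dX=(X^2+t)\,dt+\frac2{\sqrt\beta}\,dW ,
\end{equation}
where $W$ is now two-sided. We first construct the solution that comes from the stable branch.

Almost surely there is a large $L_0$ such that the noise in \eqref{sde} oscillates by less than $|t|^{1/2}/100$ on $[t-1,t]$ for every $t\le-L_0$. The drift is at most $-\frac34|t|$ when $X/|t|^{1/2}\in[-\frac12,-\frac14]$, and at least $\frac54|t|$ when $X/|t|^{1/2}\in[-2,-\frac32]$. So neither band can be crossed outwards. A solution with $X(-L)/\sqrt L\in[-\frac32,-\frac12]$ therefore satisfies $X/|t|^{1/2}\in[-2,-\frac14]$ on $[-L,-L_0]$. The difference of two solutions $X,\tilde X$ is proportional to $\exp\int(X+\tilde X)$. Hence all these solutions converge as $L\to\infty$, uniformly in their initial values, to a single solution. From now on $X$ denotes this solution.

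As in Ram\'irez et al.\ (2011), the function $\psi=\exp(-\int X)$ solves $H\psi=0$, where
\[
H=-\frac{d^2}{dt^2}-t-\frac2{\sqrt\beta}W' .
\]
Let $H_h$ be this operator on $(-\infty,h]$ with a Dirichlet condition, and let $\Lambda_k(h)$ be its eigenvalues. Reflection about $h$ turns $H_h+h$ into a copy of $\mathcal H_\beta$. In particular the decreasing function $\Lambda_0(h)$ tends to $\mp\infty$ as $h\to\pm\infty$.

Before the explosion time $\zeta$ of $X$, integration by parts shows that the form of $H$ on a test function $\chi$ equals
\begin{equation}\label{gsr}
\int(\chi'-\chi\psi'/\psi)^2 .
\end{equation}
Thus $\Lambda_0(h)\ge0$ for finite $h\le\zeta$, and so $\zeta<\infty$. The function $\psi$ has a simple zero at $\zeta$, and $\psi,\psi'$ decay faster than exponentially at $-\infty$. It is therefore the ground state of $H_\zeta$. Let $0=\gamma_0<\gamma_1<\cdots$ be the eigenvalues of $H_\zeta$, and put $\Psi(\omega)=\psi(\zeta-\omega)$ for $\omega\ge0$.

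Since $\zeta$ depends on the noise, the law of the $\gamma_k$ has to be identified.

\begin{lemma}\label{airy}
{\rm(i)} The sequence $(\gamma_k)$ has the law of $(\Lambda_k-\Lambda_0)$.

{\rm(ii)} On functions with $\phi(0)=\phi(\infty)=0$ and finite denominator, the successive max--min values of
\begin{equation}\label{limitquot}
\int_0^\infty\phi^2\Psi^{-2}\Big/\int_0^\infty\phi'^2\Psi^{-2}
\end{equation}
are $1/\gamma_1,1/\gamma_2,\dots$. They are unchanged if $\phi$ is restricted to $C_c^1(0,\infty)$.
\end{lemma}

\begin{proof}
(i) Let $\psi_h$ be the positive normalized ground state of $H_h$, and let $q(h)=\psi_h'(h)^2>0$. By compactness and simplicity in (A1), $\Lambda_0(h)$ and $\psi_h$ depend continuously on $h$. By the eigenvalue equation, so does $\psi_h'$. For $h<h'$ Green's identity gives
\[
(\Lambda_0(h)-\Lambda_0(h'))\int_{-\infty}^h\psi_h\psi_{h'}=-\psi_h'(h)\,\psi_{h'}(h).
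\]
Hence $\Lambda_0$ is $C^1$ with $\Lambda_0'=-q$. (The motion of the eigenvalues with the boundary was studied by Gonzalez and Holcomb 2020.)

Put $Y(h)=(\Lambda_k(h)+h)_{k\ge0}$, and define $\zeta_l$ by $\Lambda_0(\zeta_l)=l$, so that $\zeta_0=\zeta$. Translation of the noise shows that the law of $(Y(h),q(h))$ does not depend on $h$, and that the law of $Y(\zeta_l)$ does not depend on $l$. For bounded measurable $\varphi\ge0$, the substitution $l=\Lambda_0(h)$ gives
\begin{align*}
\EE\,\varphi(Y(\zeta))&=\EE\int_0^1\varphi(Y(\zeta_l))\,dl\\
&=\int_{\mathbb R}\EE\big[q(h)\varphi(Y(h))\,\mathbf 1\{0\le Y_0(h)-h\le1\}\big]\,dh
=\EE\big[q(0)\varphi(Y(0))\big].
\end{align*}
The choice $\varphi=1$ gives $\EE q(0)=1$. By (A3) the right side is then $\EE\varphi(Y(0))$. Since $\gamma_k=Y_k(\zeta)-Y_0(\zeta)$, this proves (i).

(ii) This is the removal of a ground state in the manner of Crum (1955). Write $\phi'=\Psi\chi$, so that $\chi$ ranges over the orthogonal complement of $\Psi$ in $L^2$. The quotient is $\|R\chi\|^2/\|\chi\|^2$, where $R\chi(\omega)=\Psi(\omega)^{-1}\int_0^\omega\Psi\chi$. Let $\Psi_k$, $k\ge1$, be the other normalized eigenfunctions of $H_\zeta$, reflected about $\zeta$. Green's identity gives
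\[
R\Psi_k=-\gamma_k^{-1}\big(\Psi_k'-\Psi_k\Psi'/\Psi\big).
\]
Formula \eqref{gsr} extends by closure to the form domain, so $\langle R\Psi_j,R\Psi_k\rangle=\delta_{jk}/\gamma_k$. Hence $\|R\chi\|^2=\sum_{k\ge1}\langle\chi,\Psi_k\rangle^2/\gamma_k$. Finally, continuous compactly supported $\chi\perp\Psi$ are dense in the complement of $\Psi$, and they give $\phi\in C_c^1$.
\end{proof}

\subsection{Describing a typical run}

The transition rates of $(n,m)$ do not depend on $D$. Given the run, $D$ is therefore a time-inhomogeneous Markov chain. It increases at rate $B(D)$ and decreases at rate $\alpha D$. At each upward jump of $n$ it also decreases by one with probability $D\varpi_t$, where $\varpi_t=1/(N-n(t-))$. Define the cumulative hazard and the mean growth factor by
\[
A(t)=\alpha t+\sum_{t'\le t}\varpi_{t'},\qquad
M(t)=\mathrm{const}\cdot e^{\int_0^t(b-\alpha)}\prod_{t'\le t}(1-\varpi_{t'}),
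\]
where $t'$ runs over the upward jumps of $n$. The constant is chosen so that $M(\tau-T)=1$. Put $\tau'=\tau+\log^2N$.

\begin{lemma}\label{run}
For every $\eta>0$ there are $c,C>0$ such that, for large $N$, the following hold with probability at least $1-\eta$.
\begin{enumerate}
\item[(a)] We have $cN\le\tau\le CN$. On $[0,\tau']$ we have $y\le C$, $1-x\ge c$ and $c\le b\le C$.
\item[(b)] For $0\le t\le t'<\tau'$, the quantity
\[
\Big|A(t')-A(t)-\int_t^{t'}d\Big|+\Big|\log\frac{M(t')}{M(t)}-\int_t^{t'}\lambda\Big|
\]
is at most $C$. It is at most $N^{-1/5}$ if $t'-t\le N^{1/2}$.
\item[(c)] $\lambda(\tau-r)\le C/T-c\sqrt{r/N}$ for $T\le r\le\tau$.
\item[(d)] $c\le M(\tau-r)(1+r)^2/T^2\le C$ for $0\le r\le T$.
\item[(e)] $\lambda\le-c$ on $[\tau+C,\tau']$.
\end{enumerate}
The following limits also hold, locally uniformly in $\omega\in(0,\infty)$.
\begin{enumerate}
\item[(f)] If $T\ll r_N\ll N$ and $r=\omega r_N$, then $\lambda(\tau-r)/\sqrt{r/T^3}\to-2$ in probability.
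\item[(g)] $M(\tau-\omega T)\to\Psi(1)^2/\Psi(\omega)^2$ in distribution.
\end{enumerate}
At the times appearing in {\rm(f)} and {\rm(g)}, both $b$ and $d$ tend to $d_c$.
\end{lemma}

The proof is in the appendix. By Skorokhod's theorem, every subsequence has a further subsequence along which the runs can be realized on one probability space with two properties. First, (a)--(e) hold for large $N$ with constants that are random but independent of $N$. Second, (g) holds almost surely, and so does (f) for the one sequence $r_N=N/s$ that we shall need. We work with such a realization. Probabilities are conditional on the run unless we say otherwise.

\section{From avalanches to a determinant}

\subsection{Summing over the time of the stimulus}

Consider the {\it linear process} in which individuals act independently. Each gives birth at rate $b$, dies at rate $\alpha$, and dies with probability $\varpi_t$ at each upward jump of $n$. All survivors die at $\tau'$, and we add a unit atom to $dA$ at $\tau'$ accordingly. Let $S_t^0$ be the total progeny of one individual present at time $t$, itself included. For $0<\theta<1$ and $z=1-\theta$, put
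\[
u(t)=1-\EE z^{S_t^0},\qquad \hat u(t)=1-\EE z^{S_t}.
\]
Both are at least $\theta$ for $t<\tau'$.

Fix a small $\varepsilon>0$ and let $t_0=\tau-\varepsilon N$. On $[t_0,\tau']$ define the measures
\[
\sigma(dt)=\frac{b(t)}{M(t)}\,dt,\qquad \mu(dt)=M(t-)\,A(dt).
\]
Let $K$ be the operator on $L^2(\mu)$ with kernel $\sigma[t_0,t\wedge t']$. It is positive and of trace class. Its eigenvalues $\kappa_0\ge\kappa_1\ge\cdots$ are the max--min values of
\begin{equation}\label{quot}
\frac{\int\phi^2\,d\mu}{Q(\phi)},\qquad Q(\phi)=\int\phi'^2\,\frac Mb\,dt,\qquad\phi(t_0)=0 .
\end{equation}

\begin{lemma}\label{det}
We have
\begin{gather}
\int_{t_0}^{\tau'}b\,u\,dt=\sum_{k\ge0}\log(1+\theta\kappa_k),\label{logdet}\\
\int_{t_0}^{\tau'}b(t)\,\PP(S_t^0=j)\,dt=\frac1j\sum_{k\ge0}\Big(\frac{\kappa_k}{1+\kappa_k}\Big)^j .\label{exact}
\end{gather}
\end{lemma}

Riccati equations for total progeny go back to Kendall (1948). Formula \eqref{logdet} is a birth-and-death counterpart of the determinant formulas for squared Bessel processes (Pitman and Yor 1982) and for loop ensembles (Le Jan 2011).

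\begin{proof}
Between jumps the backward equation is $-u'=bu(1-u)-\alpha(u-\theta)$. At a jump, $u(t-)=(1-\varpi_t)u(t)+\varpi_t\theta$, and at the end $u(\tau'-)=\theta$. For $U=Mu$, with $U(\tau')=0$, these say
\begin{equation}\label{ric}
-dU=\theta\,d\mu-U^2\,d\sigma .
\end{equation}
Put $\Phi(t)=\exp\int_t^{\tau'}bu$ and $\Pi=U\Phi$. Then
\begin{equation}\label{lin}
-d\Phi=\Pi\,d\sigma,\qquad -d\Pi=\theta\Phi\,d\mu ,
\end{equation}
so $\Phi(t)=1+\theta\int_{(t,\tau']}\sigma[t,t']\Phi(t')\,\mu(dt')$. Iteration gives
\[
\Phi(t_0)=\sum_{k\ge0}\theta^k\int_{t_0<t_1<\dots<t_k}\ \prod_{i=1}^k\sigma[t_{i-1},t_i]\,\mu(dt_i).
\]
The product $\prod_i\sigma[t_{i-1},t_i]$ is the determinant of the matrix $(\sigma[t_0,t_i\wedge t_j])_{i,j}$. The series is therefore the Fredholm expansion of $\det(1+\theta K)$, which proves \eqref{logdet}. Comparing coefficients of $z^j$ gives \eqref{exact}.
\end{proof}

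\subsection{Removing the nonlinearity}

\begin{lemma}\label{compare}
For $t\le\tau$ we have $|\hat u(t)-u(t)|\le C\hat u(t)/(N\theta)$.
\end{lemma}

\begin{proof}
End the true avalanche at $\tau'$ by removing all remaining discordant neurons. Let $\bar S\le S_t$ be its size, and let $\bar u=1-\EE z^{\bar S}$. Let $J(t')$ be the number of removals from the discordant set up to time $t'$. The process
\[
z^{J(t')}\,(1-u(t'))^{D(t')}
\]
starts at $1-u(t)$ and ends at $z^{\bar S}$. Under the linear dynamics it would be a martingale. We bound its drift under the true dynamics.

By \eqref{birth}, births contribute at most $Cz^JD^2u(1-u)^D/N\le Cz^JD/N$ per unit time. At an upward jump of $n$, the mean after the jump under the linear dynamics is $z^J(1-u+\varpi(u-\theta))^D$. Under the true dynamics it is the first-order Taylor polynomial of this expression in $\varpi$. Since $0\le u-\theta\le u$, the two differ by at most
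\[
z^JD^2\varpi^2u^2(1-u/2)^{D-2}\le Cz^JD\varpi/N .
\]
There is no error at $\tau'$. Since $dt\le dA/\alpha$, we obtain
\[
|\bar u-u(t)|\le\frac CN\,\EE\int_{(t,\tau')}z^{J(t'-)}D(t'-)\,A(dt')\le\frac{C\bar u}{N\theta}.
\]
The last step holds because $\theta z^JD\,dA$ is the compensator of $1-z^J$ before $\tau'$.

It remains to remove the truncation. For any $\eta>0$,
\[
0\le\hat u-\bar u\le\EE[z^{\bar S};\,\bar S>\eta N]+\PP(\bar S\le\eta N,\ D(\tau'-)>0).
\]
The inequality $\theta jz^j\le1-z^j$ bounds the first term by $\bar u/(\eta N\theta)$. While $D\le\eta N$, the birth rate is at most $(b+C\eta)D$. Since $D(\tau)\le N$, the second term is at most $Ne^{C\eta\log^2N}M(\tau'-)/M(\tau)$. For small $\eta$, (b) and (e) make this less than $1/N\le\hat u/(N\theta)$.
\end{proof}

\section{Computing the eigenvalues}

Let $\NN(\kappa)$ be the number of eigenvalues of $K$ that exceed $\kappa$. We use three standard tools.

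The first is {\it cutting}. Imposing $\phi=0$ at $l$ points in \eqref{quot} splits the problem into independent pieces and lowers $\NN$ by at most $l$. Moreover $\sum_{k\ge l}\kappa_k$ is at most the total trace of the pieces. A piece $[t_1,t_2]$ with $\phi=0$ at both ends has the kernel
\begin{equation}\label{bridge}
\sigma[t_1,t]\,\sigma[t',t_2]\,/\,\sigma[t_1,t_2],\qquad t\le t'.
\end{equation}

The second is the Hardy inequality of Muckenhoupt (1972): if $\phi(t_1)=0$, then
\[
\int_{[t_1,t_2]}\phi^2\,d\mu\le4\,Q(\phi)\,\sup_t\sigma[t_1,t]\,\mu[t,t_2].
\]

The third concerns continuous positive semidefinite kernels on a compact interval. If the kernels converge uniformly and the measures converge weakly, then the traces of all powers converge, and hence so do the eigenvalues.

\subsection{Bounding the spectrum}

\begin{lemma}\label{bounds}
For large $N$, with $C$ independent of $\varepsilon$,
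\begin{gather}
\kappa_0\le CN,\qquad\kappa_1\le CT^2,\qquad\sum_{k\ge1}\kappa_k\le C(\sqrt\varepsilon\,N+T^2),\label{b1}\\
\sum_k\min(\kappa_k,1)\le CN,\qquad\NN(\kappa)\le C(1+N\kappa^{-3/2})\quad(\kappa\ge1).\label{b2}
\end{gather}
\end{lemma}

\begin{proof}
On a unit interval, $A$ and $\log M$ change by at most $C$. For $r\ge T$ and $t\le t'\le\tau-r$, (b) and (c) give
\[
M(t')/M(t)\le C\exp\big(-c\sqrt{r/N}\,(t'-t)\big).
\]
Therefore
\begin{equation}\label{tails}
\sigma[t_0,t]\le C\sqrt{N/r}\,/M(t),\qquad\mu[t,\tau-r]\le C\sqrt{N/r}\,M(t)\qquad(t\le\tau-r).
\end{equation}
Similarly, (e) gives $\sigma[\tau,t]\le C/M(t)$ and $\mu[t,\tau']\le CM(t)$ for $\tau\le t<\tau'$. By (d), for $r\le T$,
\begin{equation}\label{out}
\sigma[\tau-r,\tau]\,M(\tau-r)\le Cr,\qquad\sigma[\tau-T,\tau]\le CT,\qquad\mu[\tau-T,\tau']\le CT^2 .
\end{equation}

Suppose $\phi(t_0)=\phi(\tau)=0$. Hardy's inequality, together with the bound $\phi(t)^2\le\sigma[t,\tau]Q(\phi)$, gives
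\begin{equation}\label{hardy}
\frac1{Q(\phi)}\int_I\phi^2d\mu\le
\begin{cases}
CN/r,&I=[t_0,\tau-r],\ r\ge T,\\
Cr^2,&I=[\tau-r,\tau],\ 1\le r\le T,\\
C,&I=[\tau,\tau'].
\end{cases}
\end{equation}
Taking $r=T$ proves $\kappa_1\le CT^2$.

By \eqref{tails}, the interval $[t_0,\tau-T]$ contributes at most $C\int_0^{\varepsilon N}\sqrt{N/r}\,dr\le C\sqrt\varepsilon N$ to the trace, with or without a cut at $\tau$. By \eqref{out}, the rest contributes at most $CT^3$ without the cut and at most $CT^2$ with it. This proves \eqref{b1}.

On each of $[t_0,\tau-T]$, $[\tau-T,\tau]$ and $[\tau,\tau']$, the function $M$ is monotone up to a constant factor. By \eqref{bridge}, a piece of length at most $\ell$ inside one of them has trace at most $C\ell^2$, provided $\ell\ge1$. Cutting into unit pieces proves the first part of \eqref{b2}.

For the second part put $r=\max(T,N/\ell^2)$, and cut $[\tau-r,\tau]\cap[t_0,\tau]$ into such pieces. This needs at most $C(1+N/\ell^3)$ cuts. By \eqref{hardy}, all eigenvalues after cutting are at most $C\ell^2$. This proves the bound on $\NN(\kappa)$ for $\kappa\ge C$, and the first part covers $1\le\kappa\le C$.
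\end{proof}

\subsection{Passing to the limit}

\begin{lemma}\label{limits}
{\rm(i)} We have $\kappa_0\ge cN$, and $\kappa_k/s_*\to1/\gamma_k$ for each $k\ge1$.

{\rm(ii)} If $1\ll s\ll N^{2/3}$, then $(s/s_*)^{3/2}\NN(ps)\to\frac2{3\pi}p^{-3/2}$ for each $p>0$.
\end{lemma}

\begin{proof}
(i) Use the variable $\omega=(\tau-t)/T$. By (b) and (g), on compact subsets of $(0,\infty)$,
\begin{equation}\label{measconv}
\sigma/T\to d_c\,\frac{\Psi(\omega)^2}{\Psi(1)^2}\,d\omega,\qquad
\mu/T\to d_c\,\frac{\Psi(1)^2}{\Psi(\omega)^2}\,d\omega .
\end{equation}
The first limit is uniform for the densities, and the second is weak. By \eqref{tails} and (d), the mass of $\sigma/T$ on $[t_0,\tau]$ outside $I=\{1/L\le\omega\le L\}$ tends to $0$ as $L\to\infty$, uniformly for large $N$.

For the upper bound, cut at $\tau$. Then $\kappa_k$ is at most the $k$th largest eigenvalue after the cut. By \eqref{hardy}, restricting the numerator in \eqref{quot} to $I$ changes the quotient by at most $CT^2/L$. On $I$, the kernel \eqref{bridge} of $[t_0,\tau]$, divided by $T$, converges uniformly. So the restricted eigenvalues, divided by $s_*$, converge to the max--min values of \eqref{limitquot} with its numerator restricted to $I$. Lemma~\ref{airy} gives $\limsup\kappa_k/s_*\le1/\gamma_k+C/L$, and $L$ is arbitrary.

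For the lower bound, fix $\eta>0$. Choose a $k$-dimensional subspace of $C_c^1(0,\infty)$ on which \eqref{limitquot} exceeds $1/\gamma_k-\eta$, and take $L$ so that its functions are supported in $I$. By \eqref{measconv}, the quotient \eqref{quot} eventually exceeds $s_*(1/\gamma_k-2\eta)$ on it.

Add one more function $\phi_0$, which is $0$ until $\tau-T/L$, rises linearly to $1$ at $\tau-T/(2L)$, and stays there. By (d), $Q(\phi_0)\le C_L/T$ and $\int\phi_0^2d\mu\ge\mu[\tau-1,\tau]\ge cT^2$. Its quotient is thus at least $c_LN$, which proves $\kappa_0\ge cN$. It is orthogonal to the chosen subspace in both forms. We therefore have a subspace of dimension $k+1$, which gives $\liminf\kappa_k/s_*\ge1/\gamma_k-2\eta$.

(ii) Write $r=\tau-t$, and note that $T\ll N/s\ll N$. Choose a large $R$, a small $\eta$, and then a large $L$. Cut at $\tau$, and cut the range $\eta N/s\le r\le RN/s$ into intervals of length $L\sqrt s$, extending it slightly if necessary.

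By \eqref{hardy}, the pieces $r\ge RN/s$ and $r\le0$ have no eigenvalue above $ps$. Cutting the piece $0\le r\le\eta N/s$ into intervals of length at most $c\sqrt{ps}$ shows that it has at most $C_p(1+\eta Ns^{-3/2})$ such eigenvalues.

Consider one of the remaining intervals, located at $r$, and rescale it to $[0,L]$. By (b) and (f), $M$ is asymptotically proportional to $e^{-2\sqrt{sr/T^3}\,t}$ on it. Also $b\to d_c$, and the rescaled $dA$ tends to $d_c\,dt$. These limits are uniform over the intervals, and $sr/T^3$ stays in a compact set. The limiting problem has constant coefficients, and its eigenvalues are
\[
\frac\kappa s=\frac{d_c^2}{\pi^2k^2/L^2+sr/T^3},\qquad k\ge1 .
\]
The interval therefore has $\frac L\pi(d_c^2/p-sr/T^3)_+^{1/2}+O(1)$ eigenvalues above $ps$, with an absolute constant in the error. Summing over the intervals,
\[
\NN(ps)=\frac1{\pi\sqrt s}\int_0^\infty\Big(\frac{d_c^2}p-\frac{sr}{T^3}\Big)_+^{1/2}dr
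+O\big((\eta+R/L+o(1))\,Ns^{-3/2}\big).
\]
The main term equals $\frac2{3\pi}(s_*/(ps))^{3/2}$. Now let $L\to\infty$ and $\eta\to0$.
\end{proof}

\section{Combining the estimates}

We now prove Theorem~\ref{main}. Let $1\ll s\ll N$, and put $w_N=1+Ns^{-3/2}$. We test the histogram against the functions
\[
\Theta_i(\rho)=e^{-i\rho}(1-e^{-\rho})^2,\qquad i=1,2,\dots,
\]
with $\Theta_i(\infty)=0$. Errors of order $o(w_N)$ are negligible in all three cases.

\subsection{Discarding early stimuli}

In this subsection probabilities are unconditional. For a fixed time $t$, let $\Omega_t$ be the event that $\lambda\le-c_\varepsilon$ and $y\le C$ throughout $[t,t+\sqrt N]$. By Lemma~\ref{run}, the constants can be chosen so that, with probability as close to one as we wish, $\tau\le CN$ and $\Omega_t$ holds for every $t\le t_0$.

Unconditionally, $D$ decreases at rate $d\cdot D$. Suppose that the two bounds in $\Omega_t$ hold and that $1\le D\le N^{1/4}+1$. Then $D$ jumps at rate at least $\alpha$, and a jump is upward with probability at most $\frac12-c'$. If $S_t>j$, then $D$ survives its first $j$ jumps. Comparison with a biased random walk gives
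\[
\PP(S_t>j,\ \Omega_t)\le Ce^{-c''j},\qquad j\le N^{1/4}.
\]
Since $\Theta_i(\rho)\le\min(\rho^2,1)$, it follows that $\EE[\Theta_i(S_t/s);\Omega_t]\le C_\varepsilon/s^2$. Integrate over $t\le CN$, and note that $N/s^2=o(w_N)$. By Markov's inequality, stimuli before $t_0$ contribute $o(w_N)$ in probability to $\sum_j\nu_N(j)\Theta_i(j/s)$.

\subsection{Replacing the remaining stimuli by the spectrum}

The function $\Theta_i(j/s)$ is a linear combination, with coefficients $-1,2,-1$, of three functions $1-z^j$ with $\theta\asymp1/s$. For these $N\theta\to\infty$. Lemma~\ref{compare}, \eqref{logdet} and \eqref{b1} give
\[
\int_{t_0}^\tau b\,|\hat u-u|\,dt\le\frac C{N\theta}\Big(\log(1+CN\theta)+\theta(\sqrt\varepsilon N+T^2)\Big)\le C\sqrt\varepsilon+o(1).
\]
For $t\ge\tau$, \eqref{ric} gives $u(t)\le\theta\mu[t,\tau']/M(t)\le C\theta$. Hence $\int_\tau^{\tau'}bu\le C\log^2N/s=o(w_N)$. Using \eqref{exact}, we arrive at
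\begin{equation}\label{reduced}
\sum_j\nu_N(j)\Theta_i(j/s)=\sum_k\Xi_N(\kappa_k)+O(\sqrt\varepsilon)+o(w_N)
\end{equation}
in probability, where
\[
\Xi_N(\kappa)=\sum_{j\ge1}\frac1j\Big(\frac\kappa{1+\kappa}\Big)^j\Theta_i(j/s).
\]

\subsection{The three regimes}

Fix $\eta>0$. Since $\Xi_N(\kappa)\le\kappa(1+\kappa)/s^2$, \eqref{b2} gives
\[
\sum_{\kappa_k\le\eta s}\Xi_N(\kappa_k)\le C\big(Ns^{-2}+\eta^2+\sqrt\eta\,Ns^{-3/2}\big).
\]
These eigenvalues are therefore negligible as $\eta\to0$. For the others we use the Riemann sum limit
\[
\Xi_N(ps)\to\Xi(p)=\int_0^\infty e^{-\rho/p}\,\Theta_i(\rho)\,\frac{d\rho}\rho ,
\]
which is uniform for $p\in[\eta,\infty]$.

If $s\ll N^{2/3}$, Lemma~\ref{limits}(ii) gives
\[
(s/s_*)^{3/2}\sum_k\Xi_N(\kappa_k)\to\frac1\pi\int_0^\infty\Xi(1/\gamma)\sqrt\gamma\,d\gamma
=\int_0^\infty\Theta_i(\rho)\,\frac{\rho^{-5/2}}{2\sqrt\pi}\,d\rho .
\]

If $s=s_*$, only boundedly many eigenvalues exceed $\eta s$. Lemma~\ref{limits}(i) gives
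\[
\sum_k\Xi_N(\kappa_k)\to\int_0^\infty\Theta_i(\rho)\sum_{k\ge0}e^{-\gamma_k\rho}\,\frac{d\rho}\rho ,
\]
where the term $k=0$ comes from $\kappa_0/s\to\infty$. By Lemma~\ref{airy}(i), the sum in the integrand has the law of $Z_\beta$ as a random function.

If $s\gg N^{2/3}$, then $\kappa_1/s\to0$ and $\kappa_0/s\to\infty$. The limit is $\int_0^\infty\Theta_i(\rho)\,d\rho/\rho$.

None of these limits depends on $\varepsilon$, so we may let $\varepsilon\to0$ in \eqref{reduced}. Now weight the rescaled histogram by $\Theta_1$. Since $\Theta_i=e^{-(i-1)\rho}\Theta_1$, we have shown that all moments of $e^{-\rho}$ under this finite measure converge. The measure therefore converges weakly on $[0,\infty]$. Its limit has no atoms, and $\Theta_1$ is continuous and positive on $[\rho_1,\rho_2]$. Theorem~\ref{main} follows. \qed

\section{Stimuli timed at the saddle-node}

We now prove Theorem~\ref{timed}. Let $t=\tau-\omega T$, and write $u_\theta$ and $\hat u_\theta$ for $u(t)$ and $\hat u(t)$.

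(i) Let $N^{-2/3}\ll\theta\ll1$ and fix $L$. The interval $[t,t+L\theta^{-1/2}]$ has length $o(T)$. Rescale it to $[0,L]$. By (b) and (g), the measures $\sqrt\theta M(t)\sigma$ and $\sqrt\theta\mu/M(t)$ both tend to $d_c$ times Lebesgue measure. By \eqref{lin}, the matrix that carries the vector $(\Phi,\ \Pi/(\sqrt\theta M(t)))$ from the right end to the left end tends to
\[
\begin{pmatrix}\cosh d_cL&\sinh d_cL\\ \sinh d_cL&\cosh d_cL\end{pmatrix}.
\]
The vector has positive entries, and their ratio at the left end is $u_\theta/\sqrt\theta$. All limit points of this ratio thus lie between $\tanh d_cL$ and $\coth d_cL$. Letting $L\to\infty$ and using Lemma~\ref{compare}, we find
\begin{equation}\label{sqrt}
\hat u_\theta\sim\sqrt\theta\qquad\text{for every sequence with }N^{-2/3}\ll\theta\ll1 .
\end{equation}
Take $z=e^{-p/s}$ with $p>0$. Then \eqref{sqrt} reads
\[
\int_0^\infty e^{-p\rho}\sqrt s\;\PP(S_t>\rho s)\,d\rho\to p^{-1/2}.
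\]
The right side is the Laplace transform of $(\pi\rho)^{-1/2}$. The continuity theorem and the monotonicity of the tail prove (i).

(ii) The function $\hat u_\theta$ increases with $\theta$, and \eqref{sqrt} holds however slowly $\theta N^{2/3}$ diverges. Hence $\hat u_\theta\le C/T$ for $\theta\le N^{-2/3}$. For $s\ge N^{2/3}$ this gives the upper bound
\begin{equation}\label{upper}
s\,\PP(S_t>s)\le\EE\min(S_t,s)\le Cs\,\hat u_{1/s}\le Cs/T .
\end{equation}

For the lower bound take $\theta=1/N$. By (d), $U(\tau)\ge\theta M(\tau)\ge c/T$. By \eqref{ric},
\[
\frac1{U(t)}\le\frac1{U(\tau)}+\sigma[t,\tau]\le CT .
\]
Since $M(t)\le C$, we get $u_{1/N}\ge c/T$. Lemma~\ref{compare} then gives $\hat u_{1/N}\ge c/T$ with a smaller $c$. On the other hand, by \eqref{upper},
\[
\hat u_{1/N}\le\PP(S_t>s)+\frac{\EE\min(S_t,s)}N\le\PP(S_t>s)+\frac{Cs}{NT}.
\]
Since $s\ll N$, it follows that $\PP(S_t>s)\ge c/(2T)$ for large $N$. \qed

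\section{Conclusion}

We have found the extent of the DP law for single-spike avalanches in the fully connected network. It holds for a stimulus timed at the saddle-node and for sizes $1\ll s\ll N^{2/3}$, and it fails for $N^{2/3}\ll s\ll N$. Under a steady weak drive it is replaced by $j^{-1}Z_\beta(j/s_*)$. The exponent $5/2$ is Weyl's law for the stochastic Airy operator, and the exponent $1$ comes from its ground state. The firing function and the plasticity rule enter only through $s_*$ and $\beta$.

Our theorems do not cover spatially extended networks, sizes of order $N$, or a synapse that responds to the extra spikes. Nor do they cover other scalings of the plasticity rate with $N$, or a rule tuned so that $G$ vanishes at the saddle-node.

\appendix
\section{Appendix: following the run through the saddle-node}

We prove Lemma~\ref{run}. The division into approach, critical window and escape is the usual one for noisy slow passages (Berglund and Gentz 2006). Put $\xi=\varsigma(x-x_c)$ and $\delta=\varsigma(y_c-y)$. Then
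\begin{equation}\label{taylor}
\varsigma F=a\xi^2-F_y\delta+O(|\xi|^3+|\xi\delta|+\delta^2),\qquad\lambda=2a\xi+O(\xi^2+|\delta|),
\end{equation}
with $F_y$ evaluated at the saddle-node.

As long as $y\le C$ and $1-x\ge c$, the martingale parts of $x$ and $A$ have jumps at most $C/N$ and predictable quadratic variation at most $C/N$ per unit time. We use the inequality of Freedman (1975). It says that a martingale with jumps at most $J$ and predictable quadratic variation at most $V$ moves a distance $h$ with probability at most $2\exp(-h^2/(2V+2Jh))$.

\subsection{Approaching the saddle-node}

Extend the branch slightly beyond $y_0$. By (H1), (H2) and \eqref{taylor}, there is $\eta_0>0$ such that in the tube $|x-x_*(y)|\le2\eta_0\sqrt\delta$ the level $x_1$ is not reached, and
\[
-C\sqrt\delta\le F_x\le-c\sqrt\delta,\qquad\varsigma G\ge c,\qquad|x_*'(y)|\le C\delta^{-1/2}.
\]
Let $t_L$ be the first time at which $\delta\le LvT/N$. Fix $\eta\le\eta_0$. We claim that
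\begin{equation}\label{tube}
|x-x_*(y)|\le\eta\sqrt\delta\quad\text{on }[0,t_L]
\end{equation}
with probability tending to $1$ as $N\to\infty$ and then $L\to\infty$.

Divide time into consecutive blocks. A block that starts with $\delta=\delta_1$ lasts for a time $\ell_0\delta_1^{-1/2}$. The constant $\ell_0$ is chosen so that, in this time, the flow of $F$ with $y$ frozen reduces the distance to $x_*$ by a factor $4$. The block {\it fails} if $y$ moves by $\eta'\delta_1$, or if the martingale part of $x$ moves by $\eta'\sqrt{\delta_1}$.

Until failure, Gronwall's inequality keeps $x$ within $C\eta'\sqrt{\delta_1}$ of the frozen flow, and $x_*(y)$ moves by at most $C\eta'\sqrt{\delta_1}$. Take $\eta'$ small. If a block starts with $|x-x_*|\le\frac12\eta\sqrt\delta$ and does not fail, then \eqref{tube} holds during it and the starting condition holds again at its end. By Freedman's inequality and a Poisson tail bound for $m$, a block fails with probability at most $C\exp(-cN\delta_1^{3/2})$.

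Stop at the first failure, at $t_L$, or when $y$ leaves the extended branch. Until then $\delta$ has drift at most $-c/N$. By optional stopping, the expected time that remains after the first visit to $\{\delta\le\delta'\}$ is at most $CN\delta'$. In particular the expected total time is $O(N)$. The martingale part of $y$ thus has variance $O(1/N)$, so leaving the extended branch has probability $o(1)$.

It also follows that the expected number of blocks starting with $\delta_1\le\delta'$ is at most $1+CN\delta'^{3/2}$. Summing over dyadic values of $\delta'$ bounds the probability of any failure by
\[
C\sum_{i\ge0}(2^iL)^{3/2}\exp\big(-c(2^iL)^{3/2}\big).
\]
This proves the claim. The same argument shows that $t_L/N$ is bounded in probability on the event that no block fails. It is bounded away from $0$ because $m$ must make order $N$ jumps at a bounded rate.

By Freedman's inequality and a union bound, with probability tending to $1$ the martingale part of $m$ moves by at most $T^{2/3}$ on every interval of length $T$ before $t_L$. Hence, uniformly for $t\le t_L$,
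\begin{equation}\label{delta}
N\delta(t)=LvT+\int_t^{t_L}\varsigma G+o(T+t_L-t).
\end{equation}

\subsection{Crossing the critical window}

For $t\ge-L$ put $X_N(t)=aT\,\xi(t_L+(t+L)T)$. While $t$ and $X_N$ are bounded, $\varsigma G\to v$, and so $\delta=-(t+o(1))vT/N$. By \eqref{scales} and \eqref{taylor}, the drift of $X_N$ is $X_N^2+t+o(1)$. Its jumps tend to $0$, and its variance per unit time tends to
\[
2\alpha x_ca^2T^3/N=4/\beta .
\]
By \eqref{tube}, $X_N(-L)/\sqrt L\in[-\frac32,-\frac12]$ if $\eta$ is small.

Apply the diffusion approximation theorem (Ethier and Kurtz 1986, Theorem 7.4.1), with localization. Every subsequential limit of $X_N$, stopped on reaching a level $R$, solves \eqref{sde} with an initial value in this range. By section 2.1 such solutions converge to $X$ as $L\to\infty$. Their explosion times converge to $\zeta$, because the zero of $\psi$ is simple.

\subsection{Escaping to the other state}

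Let $t^R$ be the time at which $\xi$ first reaches $\xi_0=R/(aT)$. With probability close to $1$, we have $|\delta|\le C_1N^{-2/3}$ on $[t_L,t^R+T]$. The constant $C_1$ does not depend on $R$, since the limiting diffusion explodes in finite time. For large $R$ it follows that $\varsigma F\asymp\xi^2$ when $\xi_0/2\le\xi\le|x_1-x_c|$.

Put $\xi_i=2^i\xi_0$. Stage $i$ begins when $\xi$ first reaches $\xi_i$, and ends when it reaches $\xi_{i+1}$ or at time $\tau$. Suppose that the martingale part of $\xi$ moves by less than $\xi_i/4$ during the first $C/\xi_i$ units of time of the stage. Then $\xi\ge\xi_i/2$ throughout the stage. The stage lasts at most $C/\xi_i$ and, unless it is the last one, at least $c/\xi_i$. By Doob's inequality, the probability that the supposition fails at some stage is at most $\sum_iC/(N\xi_i^3)\le CR^{-3}$. Otherwise
\begin{equation}\label{escape}
\tau-t^R\asymp T/R,\qquad\xi(\tau-r)\asymp1/(1+r)\quad(0\le r\le\tau-t^R).
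\end{equation}

During these stages $\log\xi$ has drift $\varsigma F/\xi+O(1/(N\xi^2))$. Its martingale part has total variance at most $\sum_iC/(N\xi_i^3)\le C$. By \eqref{taylor},
\[
\lambda-2\varsigma F/\xi=O(\xi^2+|\delta|/\xi).
\]
The integrals of the error terms are at most
\[
C\sum_i\big(\xi_i+N^{-2/3}\xi_i^{-2}+N^{-1}\xi_i^{-3}\big)\le C .
\]
So, uniformly on $[t^R,\tau]$ and with an error bounded in probability,
\begin{equation}\label{growth}
\int_{t^R}^t\lambda=2\log(\xi(t)/\xi_0)+O(1).
\end{equation}

On $[\tau,\tau']$, both $y-y_c$ and the increments of the martingale part of $x$ are $O(N^{-1/3})$ with probability tending to $1$. By (H3), $x$ follows the flow of $F(\cdot,y_c)$ into a small neighborhood of $x_e$ in bounded time and stays there. This proves (e) and completes the proof of (a).

\subsection{Collecting the bounds}

The compensator of $A$ is $\int d$. Doob's inequality on $[0,CN]$ gives the first bound on $A$ in (b). Freedman's inequality on intervals of length $2N^{1/2}$, with a union bound, gives the second. The bounds on $M$ follow, because the increment of $\log M$ is that of $\int b-A$, up to an error $O(\sum\varpi_t^2)$ which is at most $C/N$ times the increment of $A$.

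The quantity $(\tau-t_L)/T$ is bounded in probability. Before $t_L$, (c) therefore follows from \eqref{tube} and \eqref{delta}. On $[t_L,\tau-T]$ it holds because $X_N$ is bounded there. Statement (d) follows from (b), \eqref{escape}, \eqref{growth}, and the boundedness of $X_N$ up to $t^R$.

For $T\ll r\ll N$, \eqref{delta} gives $\delta(\tau-r)=(1+o(1))vr/N$. By \eqref{taylor} and \eqref{tube},
\[
\lambda(\tau-r)=-(2+O(\eta)+o(1))\sqrt{aF_y\delta}=-(2+O(\eta)+o(1))\sqrt{r/T^3}.
\]
Since $\eta$ is arbitrary, this proves (f).

Finally, in the critical window the increment of $\log M$ is $2\int X_N+o(1)$, by (b) and \eqref{taylor}. Let $N\to\infty$, then $R\to\infty$, then $L\to\infty$. By \eqref{escape}, the rescaled switching time converges to $\zeta$, jointly with the convergence of $X_N$ to $X$. Since $\exp(2\int X)$ is proportional to $\psi^{-2}$, this proves (g). At the times in (f) and (g) we have $(x,y)\to(x_c,y_c)$, so $b,d\to d_c$. \qed

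\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Bak P, Tang C and Wiesenfeld K 1988 Self-organized criticality {\it Phys. Rev. A} {\bf 38} 364

Berglund N and Gentz B 2006 {\it Noise-Induced Phenomena in Slow-Fast Dynamical Systems} (Springer)

Bloemendal A and Vir\'ag B 2013 Limits of spiked random matrices I {\it Probab. Theory Related Fields} {\bf 156} 795

Cowan J D, Neuman J and van Drongelen W 2012 Self-organized criticality in a network of interacting neurons, arXiv:1209.3829

Crum M M 1955 Associated Sturm--Liouville systems {\it Quart. J. Math.} {\bf 6} 121

Daniels H E and Skyrme T H R 1985 The maximum of a random walk whose mean path has a maximum {\it Adv. Appl. Probab.} {\bf 17} 85

di Santo S, Burioni R, Vezzani A and Mu\~noz M A 2016 Self-organized bistability associated with first-order phase transitions {\it Phys. Rev. Lett.} {\bf 116} 240601

Dolgoarshinnykh R G and Lalley S P 2006 Critical scaling for the SIS stochastic epidemic {\it J. Appl. Probab.} {\bf 43} 892

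Ethier S N and Kurtz T G 1986 {\it Markov Processes: Characterization and Convergence} (Wiley)

Freedman D A 1975 On tail probabilities for martingales {\it Ann. Probab.} {\bf 3} 100

Goltsev A V, de Abreu F V, Dorogovtsev S N and Mendes J F F 2010 Stochastic cellular automata model of neural networks {\it Phys. Rev. E} {\bf 81} 061921

Gonzalez A and Holcomb D 2020 Evolution of the stochastic Airy eigenvalues under a changing boundary, arXiv:2002.12191

Gorin V and Shkolnikov M 2018 Stochastic Airy semigroup through tridiagonal matrices {\it Ann. Probab.} {\bf 46} 2287

Grassberger P 1995 Are damage spreading transitions generically in the universality class of directed percolation? {\it J. Stat. Phys.} {\bf 79} 13

Hemmer P C and Hansen A 1992 The distribution of simultaneous fiber failures in fiber bundles {\it J. Appl. Mech.} {\bf 59} 909

Kendall D G 1948 On the generalized ``birth-and-death'' process {\it Ann. Math. Statist.} {\bf 19} 1

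Kojima R, Hosoda K, Suto H and Yamada H 2026 Finite-size scaling and cutoff functions of critical avalanches under cubic saturation, arXiv:2611.02396

Le Jan Y 2011 {\it Markov Paths, Loops and Fields} (Springer)

London M, Roth A, Beeren L, H\"ausser M and Latham P E 2010 Sensitivity to perturbations in vivo implies high noise and suggests rate coding in cortex {\it Nature} {\bf 466} 123

Muckenhoupt B 1972 Hardy's inequality with weights {\it Studia Math.} {\bf 44} 31

Painchaud V and Paquette E 2025 Operator level soft edge to bulk transition in $\beta$-ensembles via canonical systems, arXiv:2502.10305

Pitman J and Yor M 1982 A decomposition of Bessel bridges {\it Z. Wahrsch. Verw. Gebiete} {\bf 59} 425

Ram\'irez J A, Rider B and Vir\'ag B 2011 Beta ensembles, stochastic Airy spectrum, and a diffusion {\it J. Amer. Math. Soc.} {\bf 24} 919

Sornette D 1994 Sweeping of an instability: an alternative to self-organized criticality to get powerlaws without parameter tuning {\it J. Physique I} {\bf 4} 209

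Vir\'ag B 2014 Operator limits of random matrices {\it Proc. Int. Congress of Mathematicians (Seoul)}, arXiv:1804.06953

Zapperi S, Ray P, Stanley H E and Vespignani A 1999 Avalanches in breakdown and fracture processes {\it Phys. Rev. E} {\bf 59} 5049

\endgroup
\end{document}
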